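# Stochastic Barrier Splitting for Nonsmooth Optimization with Logarithmically Many Constraint Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often a stochastic subgradient method has to consult its feasible set. For nonsmooth convex objectives, the best known method that keeps the optimal rate $O(1/\sqrt T)$ makes $O(\sqrt T)$ projections. We show that logarithmically many accesses suffice. If the set has a $\nu$-self-concordant barrier, our algorithm evaluates the barrier $O(\sqrt\nu\log T)$ times and draws $T+O(\sqrt\nu\log T)$ stochastic subgradients, all at feasible points. Its error is $O(1/\sqrt T)$ for convex functions and $O(1/T)$ for strongly convex functions, with no dependence on $\nu$ or on the dimension. It therefore attains the sample complexity of stochastic gradient descent and the barrier complexity of path-following at the same time. For a convex body in $\mathbb R^d$ given only by a projection or linear minimization oracle, the same rate needs $\mathrm{poly}(d,\log T)$ oracle calls.

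## 1 Introduction

The projected stochastic subgradient method minimizes a convex Lipschitz risk at the optimal rate $O(1/\sqrt T)$ with $T$ samples [1]. It also makes $T$ projections, each of which may require an eigendecomposition or a quadratic program. Much work has gone into reducing this cost. Mahdavi et al. [2] project only once, and their approach was extended in [3, 4], but these methods evaluate the constraint function in every iteration. Sampling the constraints [5] still requires polynomially many checks. Zhang et al. [6] access the set only $O(\log T)$ times, provided that the objective is both smooth and strongly convex. For nonsmooth convex objectives, the best bound is due to Thekumparampil et al. [7], who use gradient sliding [8] to reach $O(\sqrt T)$ projections. Their method queries the objective at infeasible points, and they ask whether the number of projections can be lowered further. With a linear minimization oracle, the methods of [7, 9] make $O(T)$ calls.

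Logarithmic counts are familiar in deterministic optimization. Path-following minimizes a linear function with $O(\sqrt\nu\log(1/\epsilon))$ evaluations of a barrier [10]. The same holds for a nonsmooth function whose proximal subproblems can be solved accurately [11]. Localization methods also give logarithmic counts, including with linear minimization oracles [12]. Running such schemes on minibatches or on an empirical risk, however, multiplies the number of stochastic subgradient evaluations by a power of $\nu$ or of the dimension. Existing stochastic interior-point methods [13, 14] use the barrier in every iteration. So does the online method of Gatmiry and Mhammedi [15], although it inverts the Hessian in only a vanishing fraction of the rounds. This leaves the following question: *can the optimal stochastic rate be kept with logarithmically many accesses to the feasible set, without smoothness or strong convexity?*

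### 1.1 Stochastic Setting with a Barrier Oracle

We consider the problem
$$\min_{y\in\mathcal Y}\ \theta(y)\equiv\mathbb E_\xi\,\theta(y,\xi),\tag{1}$$
where $\mathcal Y\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\theta$ is convex and continuous on $\mathcal Y$. At an interior point $y$, an independent sample $\xi$ gives a vector $\theta'(y,\xi)$ whose mean $\theta'(y)$ is a subgradient of $\theta$.

The set is described by a $\nu$-self-concordant barrier $\Phi$, with $\nu\ge1$. Its local norms are
$$\|h\|_y=\big(h^T\nabla^2\Phi(y)h\big)^{1/2},\qquad \|v\|_y^*=\big(v^T\nabla^2\Phi(y)^{-1}v\big)^{1/2}.$$
Fix $r=1/400$. One *evaluation* at an interior point $a$ returns a vector $b$ and a symmetric matrix $H$ such that
$$\|b-\nabla\Phi(a)\|_a^*\le r,\qquad (1-r)\nabla^2\Phi(a)\preceq H\preceq(1+r)\nabla^2\Phi(a).\tag{2}$$
Exact derivatives are a special case. The answers may be random, but may not depend on future samples. The algorithm has no other access to $\mathcal Y$.

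### 1.2 Our Contributions

We answer the question affirmatively. Let $M^2$ bound the second moment of the subgradients and let $D$ bound the diameter. For $\epsilon\le MD/2$, our algorithm reaches expected error $\epsilon$ using, in expectation,
$$O\Big(\frac{M^2D^2}{\epsilon^2}+\sqrt\nu\log\frac{MD}{\epsilon}\Big)\ \text{subgradients}\qquad\text{and}\qquad O\Big(\sqrt\nu\log\frac{MD}\epsilon\Big)\ \text{evaluations}.$$
For $n\times n$ matrices in a nuclear norm ball, the main example of [7], this means $O(\sqrt n\log(1/\epsilon))$ matrix decompositions in place of $O(1/\epsilon)$. We also prove a high-probability bound, the optimal rate for strongly convex functions, and a version that uses only projections or only linear minimizations.

The main idea comes from the Stochastic ADMM of Ouyang, He and Gray [16]. They linearize the stochastic loss, keep the quadratic coupling between two blocks exact, and bound the objective error and the coupling residual in one inequality. We measure the residual in the norm of the barrier. The same kind of inequality then bounds the length of the trajectory in that norm, and hence the number of evaluations.

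Several other ingredients are also borrowed. Taking subgradients at a running average is due to Nesterov and Shikhman [17] and Cutkosky [18]. Counting interior-point steps by length is due to Nesterov and Todd [19]. Barrier Hessians are reused across iterations in [15], and our penalty resembles Hessian-driven damping [20].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $B(R)$ for the Euclidean ball of radius $R$ about the origin, and $\|h\|_H=\sqrt{h^THh}$. A minimizer of (1) is $y_*$. The set $\mathcal X\supseteq\mathcal Y$ is a simple closed convex set, such as $\mathbb R^d$ or a ball. The horizon $T\ge2$ is an integer, and
$$L_T\equiv1+\log(T+1),\qquad g_k\equiv\theta'(y_k,\xi_k),\qquad \delta_k\equiv g_k-\theta'(y_k).$$
The number $\mu\ge0$ is a modulus of strong convexity of $\theta$, so $\mu=0$ is always allowed. Numerical constants are not optimized.

### 1.4 Assumptions

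Our statements refer to the following conditions.

**Assumption 1.** $\mathbb E\|\theta'(y,\xi)\|^2\le M^2$ at every interior point $y$.

**Assumption 2.** $\mathbb E\exp\{\|\theta'(y,\xi)\|^2/M^2\}\le e$ at every interior point $y$.

**Assumption 3.** The starting point satisfies $\|\nabla\Phi(y_0)\|_{y_0}^*\le10r$.

Assumption 2 implies Assumption 1 by Jensen's inequality. Assumption 3 is the usual initialization of interior-point methods. Such a point does not depend on the data, and it is either explicit or found by a standard preliminary phase [21].

## 2 Stochastic Barrier Splitting Algorithm

Problem (1) can be split into a block $x\in\mathcal X$ that carries the loss and a block $y\in\mathcal Y$ that carries the constraint, coupled by $x=y$. When the loss is defined on $\mathcal X$, the method of [16] takes the following form.

> **Algorithm 1: Stochastic ADMM for $x=y$**
>
> For $k=0,1,2,\dots$
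>
> 1. $x_{k+1}\leftarrow\arg\min_{x\in\mathcal X}\big\{\langle\theta'(x_k,\xi_k),x\rangle+\frac\beta2\|x-y_k-\lambda_k/\beta\|^2+\frac{1}{2\eta_k}\|x-x_k\|^2\big\}$.
> 2. $y_{k+1}\leftarrow$ the projection of $x_{k+1}-\lambda_k/\beta$ onto $\mathcal Y$.
> 3. $\lambda_{k+1}\leftarrow\lambda_k-\beta(x_{k+1}-y_{k+1})$.

Line 2 accesses $\mathcal Y$ in every iteration. In Algorithm 2 we replace it by an averaging step, and we take the penalty matrix to be a stored Hessian of the barrier. The stored pair $(b,H)$ is refreshed only when $y$ leaves a small ellipsoid around the last evaluation point $a$.

> **Algorithm 2: Stochastic Barrier Splitting**
>
> Parameters: $T$, $\eta_0>0$, $\beta>0$, $\mu\ge0$ and $p\in\{1,2\}$.
>
> 0. Set $x_0=a=y_0$, $\lambda_0=c_0=0$ and $w_0=W_0=1$. Evaluate $(b,H)$ at $a$.
>
> For $k=0,1,2,\dots$, as long as $W_k<T^p$:
>
> 1. Draw $g_k$. For $\gamma\ge0$ let
> $$x(\gamma)=\arg\min_{x\in\mathcal X}\Big\{\langle w_kg_k+\beta c_k,x\rangle+\frac{\beta\gamma}2\|x-y_k\|_H^2+\frac{\mu w_k}2\|x-y_k\|^2+\frac{\|x-x_k\|^2}{2\eta_k}\Big\}.$$
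> Take $\gamma_{k+1}=1/(1+W_k^{1/p})$ if this value satisfies $\gamma\|x(\gamma)-y_k\|_H\le r$ (a *full* step). Otherwise take the smallest $\gamma$ that gives equality (a *truncated* step). Set $x_{k+1}\leftarrow x(\gamma_{k+1})$.
> 2. $y_{k+1}\leftarrow y_k+\gamma_{k+1}(x_{k+1}-y_k)$ and $\ell_{k+1}\leftarrow\|y_{k+1}-y_k\|_H$.
> 3. $\lambda_{k+1}\leftarrow\lambda_k+c_k+\gamma_{k+1}H(x_{k+1}-y_k)$.
> 4. If $\|y_{k+1}-a\|_H\ge r$, set $a\leftarrow y_{k+1}$ and evaluate $(b,H)$ at $a$.
> 5. $c_{k+1}\leftarrow3\ell_{k+1}(b-\lambda_{k+1})$.
> 6. $W_{k+1}\leftarrow W_k/(1-\gamma_{k+1})$, $\ w_{k+1}\leftarrow W_{k+1}-W_k$, $\ 1/\eta_{k+1}\leftarrow1/\eta_k+\mu w_k$.
>
> Output $y_N$, where $N$ is the first index with $W_N\ge T^p$.

The truncated step is well defined, because $\gamma\|x(\gamma)-y_k\|_H$ is continuous in $\gamma$ and vanishes at $0$. The point $y_k$ is the average of $x_0,\dots,x_k$ with weights $w_0,\dots,w_k$. It stays feasible even though the points $x_k$ need not.

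The multiplier has a different role here than in Algorithm 1. The vector $\beta\lambda_k$ is the total force that the coupling has exerted on the $x$-block. With exact Hessians and infinitesimal steps, Line 3 would make $\lambda_k$ follow $\nabla\Phi(y_k)$. This gradient has inner product at most $\nu$ with $u-y_k$ for every $u\in\mathcal Y$, so the coupling would cost little in objective value. A stored Hessian makes $\lambda_k$ drift. Line 5 corrects the drift at a rate proportional to the distance travelled, which is slow enough for the penalty to absorb the correction.

When $\mathcal X=\mathbb R^d$, a full step solves a linear system whose matrix is a combination of $I$ and $H$. If $H$ is diagonalized after each evaluation, this takes $O(d^2)$ operations. A truncated step also solves one scalar equation. Two examples illustrate the costs.

* **Polytopes.** With $m$ inequalities, the logarithmic barrier has $\nu=m$, and the barrier of [22] has $\nu=d\,\mathrm{polylog}(m)$. The inequalities are read only during evaluations.
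* **Matrix sets.** For $\{Y\succeq0:\operatorname{tr}Y\le1\}$ of order $n$, take $\Phi(Y)=-\log\det Y-\log(1-\operatorname{tr}Y)$, $\nu=n+1$ and $y_0=I/(n+1)$. In the eigenbasis of $a$, the Hessian is diagonal plus rank one. An evaluation thus costs one $n\times n$ eigendecomposition, as a projection does. If each sampled loss depends on a constant number of bilinear forms $u^TYv$, a full step in that basis costs $O(n^2)$. General subgradients need matrix multiplications for the change of basis. The nuclear norm ball of radius $1/2$ is the set of off-diagonal blocks of such matrices, so it is covered as well.

## 3 Main Results of Convergence Rates

We now bound the objective error and the number of evaluations together. Let $(b_k,H_k)$ be the stored pair at the start of iteration $k$, and define
$$\mathcal E_n\equiv\sum_{k=1}^n\gamma_k\|x_k-y_{k-1}\|^2_{H_{k-1}}=\sum_{k=1}^n\frac{\ell_k^2}{\gamma_k},\qquad J_n\equiv\frac1r\sum_{k=1}^n\ell_k,\qquad J\equiv J_N.$$
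Here $\mathcal E_n$ is the accumulated violation of $x=y$, and $rJ_n$ is the length of the trajectory. All our results follow from the next lemma, which holds on every sample path. For $n=N$ it involves one extra sample $g_N$, drawn only in the analysis.

**Lemma 1.** *Under Assumption 3, for every $n\le N$ the point $y_n$ is interior, and for every $u\in\mathcal Y$,*
$$
\begin{aligned}
W_n\big[\theta(y_n)-\theta(u)\big]+\frac\beta2\mathcal E_n\le{}&\frac{\|u-y_0\|^2}{2\eta_0}+2\beta\nu(1+\log W_n)\\
&+\sum_{k=0}^n\Big[\frac{\eta_kw_k^2\|g_k\|^2}2+w_k\langle\delta_k,u-x_k\rangle\Big].
\end{aligned}\tag{3}
$$
*The first $n$ iterations contain at most $J_n$ truncated steps and at most $J_n$ evaluations, and*
$$r^2J_n^2\le\mathcal E_n\log W_n.\tag{4}$$

Since $y_n$ is feasible, both terms on the left of (3) are nonnegative at $u=y_*$. The right side therefore bounds each of them. This gives our main theorem, in expectation and with high probability.

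**Theorem 1.** *Let Assumption 3 hold and let $D$ bound the diameter of $\mathcal Y$. Take $p=1$, $\mu=0$, $\eta_0=\frac{D}{M\sqrt T}$ and $\beta=\frac{MD\sqrt T}{4\nu L_T}$. Then Algorithm 2 uses at most $T+J$ stochastic subgradients and at most $1+J$ evaluations.*

*(i) Under Assumption 1, it stops almost surely, and*
$$\mathbb E\big[\theta(y_N)-\theta(y_*)\big]\le\frac{2MD}{\sqrt T},\qquad \mathbb EJ\le\frac4r\sqrt\nu\,L_T.$$

*(ii) Suppose that Assumption 2 holds and that $D$ also bounds the diameter of $\mathcal X$. For $\Omega>0$ let $C_\Omega=2+\Omega/2+6\sqrt\Omega$. With probability at least $1-2e^{-\Omega}$,*
$$\theta(y_N)-\theta(y_*)\le\frac{C_\Omega MD}{\sqrt T}\qquad\text{and}\qquad J\le\frac1r\sqrt{8C_\Omega\nu}\,L_T.$$

**Remark 1.** The order $\sqrt\nu\log T$ is optimal among short-step methods, even without noise, by the argument of [19]. Call a method short-step if its output, and each evaluation point after $y_0$, lies within local distance $1/2$ of an earlier evaluation point. Algorithm 2 is such a method.

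Take $\mathcal Y=[-1,1]^d$, $\Phi(y)=-\sum_i\log(1-y_i^2)$, $y_0=0$ and $\theta(y)=-\frac1d\sum_iy_i$, so that $\nu=d$ and $MD=2$. By Jensen's inequality, an $\epsilon$-optimal point has $\Phi\ge d\log\frac1{2\epsilon}$. By facts (B1) and (B2) in Section 5.1, a move of local length at most $1/2$ raises $\Phi$ by at most $\sqrt d\log2$. Hence at least $\sqrt\nu\log_2\frac1{2\epsilon}$ evaluations are needed. We do not claim a lower bound for other methods. A bound of lower order valid for all barriers would, however, improve on path-following for linear objectives.

### 3.1 Extension: Strongly Convex $\theta$

With growing weights, the algorithm attains the optimal rate $O(1/T)$. Unlike [6], it needs no smoothness, and unlike [3], it does not evaluate the constraint in every iteration.

**Theorem 2.** *Let $\theta$ be $\mu$-strongly convex with $\mu>0$, and let Assumptions 1 and 3 hold. Take $p=2$, $\eta_0=1/\mu$ and $\beta=\frac{M^2T}{4\mu\nu L_T}$. Then Algorithm 2 uses at most $3T+J$ stochastic subgradients and at most $1+J$ evaluations, and*
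$$\mathbb E\big[\theta(y_N)-\theta(y_*)\big]\le\frac{4M^2}{\mu T},\qquad\mathbb EJ\le\frac8r\sqrt\nu\,L_T.$$

### 3.2 Extension: Sets Given by Projection or Linear Minimization

Condition (2) asks only for constant accuracy. It can therefore be met by sampling, in the spirit of the interior-point method of Abernethy and Hazan [23]. This gives a polylogarithmic count with the same oracles as in [7]. We work in the real-number oracle model.

**Theorem 3.** *Let $B(R_0)\subseteq\mathcal Y\subseteq B(R)$ with known radii, and let Assumption 1 hold. Suppose that $\mathcal Y$ is accessible only through a Euclidean projection oracle, or only through a linear minimization oracle. There is a randomized algorithm that uses $T+O(\sqrt d\log T)$ stochastic subgradients and $\mathrm{poly}(d,\log(TR/R_0))$ oracle calls and, with probability at least $3/4$, returns $y\in\mathcal Y$ with*
$$\theta(y)-\theta(y_*)\le\frac{40MR}{\sqrt T}.$$

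## 4 Summary and Future Work

We have shown that nonsmooth stochastic convex optimization keeps its optimal rates, $O(1/\sqrt T)$ and $O(1/T)$, when the feasible set is consulted only $O(\sqrt\nu\log T)$ times. The error bounds are dimension-free, but the number of accesses is not. It improves on $O(\sqrt T)$ once $T$ is large compared with $\nu\log^2T$, and our results do not address the dimension-free projection complexity. Natural next steps are to find the best power of $d$ in Theorem 3 and to obtain accelerated, variance-dependent rates for smooth objectives.

## 5 Appendix

### 5.1 The Multiplier Tracks the Barrier Gradient

We use three standard facts about $\nu$-self-concordant barriers [21, Sections 4.1 and 4.2]. Let $y$ be an interior point.

**(B1)** If $s=\|h\|_y<1$, then $y+h$ is interior. The local norms at $y$ and $y+h$ differ by a factor between $1-s$ and $1/(1-s)$, and so do their duals. Integrating along the segment gives
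$$\|\nabla\Phi(y+h)-\nabla\Phi(y)-\nabla^2\Phi(y)h\|_y^*\le\frac{s^2}{1-s}.$$

**(B2)** $\|\nabla\Phi(y)\|_y^*\le\sqrt\nu$.

**(B3)** If $\|\lambda-\nabla\Phi(y)\|_y^*\le\kappa<1$, then $\langle\lambda,u-y\rangle\le\nu+\frac{\kappa(\kappa+\sqrt\nu)}{1-\kappa}$ for all $u\in\mathcal Y$ [21, Theorem 4.2.7]. For $\kappa\le1/4$ this bound is at most $2\nu$.

If $\|h\|_y<1/2$, then $y+h$ is the midpoint of $y$ and $y+2h\in\mathcal Y$. Such a move therefore at most halves the Euclidean distance to the boundary.

Put $h_k=y_k-y_{k-1}$ and $\ell_0=0$. Lines 1 to 3 give $\ell_k\le r$ and
$$\lambda_k-\lambda_{k-1}=c_{k-1}+H_{k-1}h_k.\tag{5}$$

**Lemma 2.** *Under Assumption 3, every $y_k$ is interior, and:*

*(a) $\|b_k-\nabla\Phi(y_k)\|^*_{y_k}\le4r$ and $(1-4r)\nabla^2\Phi(y_k)\preceq H_k\preceq(1+4r)\nabla^2\Phi(y_k)$.*

*(b) For $k\ge1$, $\|h_k\|_{y_{k-1}}\le1.01\,\ell_k$ and $\|h_k\|_{y_k}\le1.02\,\ell_k$.*

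*(c) $\|\lambda_k-\nabla\Phi(y_k)\|^*_{y_k}\le11r$ and $\|c_k\|^*_{y_k}\le45r\ell_k$.*

*Proof.* We prove (a), (b) and interiority by induction. Line 4 ensures that the current evaluation point $a$ satisfies $\|y_k-a\|_{H_k}<r$. By (2), $s=\|y_k-a\|_a\le1.01r$. Then (B1) gives
$$\|b_k-\nabla\Phi(y_k)\|_{y_k}^*\le\frac{r+s/(1-s)}{1-s},\qquad(1-r)(1-s)^2\nabla^2\Phi(y_k)\preceq H_k\preceq\frac{1+r}{(1-s)^2}\nabla^2\Phi(y_k),$$
which implies (a). Hence $\|h_{k+1}\|_{y_k}\le\ell_{k+1}/\sqrt{1-4r}\le1.01\ell_{k+1}<1$. By (B1), $y_{k+1}$ is interior and (b) holds at $k+1$.

For (c), we also prove by induction that
$$\|\lambda_k+c_k-\nabla\Phi(y_k)\|^*_{y_k}\le10r.\tag{6}$$
At $k=0$, both (c) and (6) follow from Assumption 3. Suppose that (6) holds at $k$, and write $h=h_{k+1}$, $\ell=\ell_{k+1}$ and $s=\|h\|_{y_k}\le1.01\ell$. By (5),
$$
\begin{aligned}
\lambda_{k+1}-\nabla\Phi(y_{k+1})={}&\big[\lambda_k+c_k-\nabla\Phi(y_k)\big]+\big[H_k-\nabla^2\Phi(y_k)\big]h\\
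&-\big[\nabla\Phi(y_{k+1})-\nabla\Phi(y_k)-\nabla^2\Phi(y_k)h\big].
\end{aligned}
$$
The dual norm of this vector at $y_k$ is at most $10r+4rs+s^2/(1-s)\le10r+6r\ell$. Therefore
$$\|\lambda_{k+1}-\nabla\Phi(y_{k+1})\|^*_{y_{k+1}}\le\frac{10r+6r\ell}{1-1.01\ell}\le11r.$$
Together with (a), this gives $\|c_{k+1}\|^*_{y_{k+1}}\le3\ell(4r+11r)=45r\ell$, so (c) holds at $k+1$.

Finally, Line 5 gives $\lambda_{k+1}+c_{k+1}=(1-3\ell)\lambda_{k+1}+3\ell\,b_{k+1}$. Since $\frac{1-3\ell}{1-1.01\ell}\le1-1.99\ell$,
$$\|\lambda_{k+1}+c_{k+1}-\nabla\Phi(y_{k+1})\|^*_{y_{k+1}}\le(1-1.99\ell)(10r+6r\ell)+12r\ell\le10r.\qquad\square$$

### 5.2 Proof of Lemma 1

Interiority was shown in Lemma 2.

**Weights.** Line 1 gives $\gamma_k\le1/(1+W_{k-1}^{1/p})\le1/2$. By Line 6,
$$w_k=\gamma_kW_k\le W_{k-1}^{1-1/p},\qquad W_k\le2W_{k-1},\qquad\sum_{k=1}^n\gamma_k\le-\sum_{k=1}^n\log(1-\gamma_k)=\log W_n.\tag{7}$$
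The bound on $w_k$ is an equality when the step producing $y_k$ is full. In that case, for $k\ge2$, the inequality $W_{k-1}\le2W_{k-2}$ also gives $\gamma_k\ge\gamma_{k-1}/2$.

**Counting.** A truncated step has $\ell_k=r$. Between two consecutive evaluations the matrix $H$ is fixed, so by the triangle inequality the step lengths in between add up to at least $r$. Both counts are therefore at most $J_n$. By the Cauchy–Schwarz inequality, $(\sum_k\ell_k)^2\le\mathcal E_n\sum_k\gamma_k$, and (4) follows from (7).

**The multiplier terms.** We show that
$$\sum_{k=1}^n\langle\lambda_k-\lambda_{k-1},x_k-u\rangle\ge\frac12\mathcal E_n-2\nu(1+\log W_n).\tag{8}$$
Substitute $x_k=y_{k-1}+h_k/\gamma_k$ and use (5), together with the identity
$$\langle\lambda_k-\lambda_{k-1},y_{k-1}-u\rangle=\langle\lambda_k,y_k-u\rangle-\langle\lambda_{k-1},y_{k-1}-u\rangle-\langle\lambda_k,h_k\rangle.$$
Since $\lambda_0=0$, the left side of (8) equals
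$$\mathcal E_n+\sum_{k=1}^n\frac{\langle c_{k-1},h_k\rangle}{\gamma_k}-\sum_{k=1}^n\langle\lambda_k,h_k\rangle+\langle\lambda_n,y_n-u\rangle.\tag{9}$$

For the first sum in (9), Lemma 2 gives $|\langle c_{k-1},h_k\rangle|\le46r\,\ell_{k-1}\ell_k\le\ell_{k-1}\ell_k/8$. The term $k=1$ vanishes. If step $k\ge2$ is truncated, then $\ell_{k-1}\le r=\ell_k$, so $\ell_{k-1}\ell_k/\gamma_k\le\ell_k^2/\gamma_k$. If it is full, then
$$\frac{\ell_{k-1}\ell_k}{\gamma_k}\le\frac{\ell_k^2+\ell_{k-1}^2}{2\gamma_k}\le\frac{\ell_k^2}{\gamma_k}+\frac{\ell_{k-1}^2}{\gamma_{k-1}}.$$
Thus the first sum is at least $-\mathcal E_n/4$.

For the second sum, (B2) and Lemma 2 give
$$\langle\lambda_k,h_k\rangle\le1.02(\sqrt\nu+11r)\ell_k\le1.05\sqrt\nu\,\ell_k\le\frac{\ell_k^2}{4\gamma_k}+2\nu\gamma_k.$$
By (7), this sum is at most $\mathcal E_n/4+2\nu\log W_n$. The last term of (9) is at least $-2\nu$, by (B3) and Lemma 2(c). This proves (8).

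**The linearized step.** The gradient at $x_{k+1}$ of the two terms in Line 1 that contain $\beta$ is $\beta(\lambda_{k+1}-\lambda_k)$. The optimality condition, tested at $u\in\mathcal X$, therefore reads
$$\langle w_kg_k+\beta(\lambda_{k+1}-\lambda_k),x_{k+1}-u\rangle\le\frac1{\eta_k}\langle x_{k+1}-x_k,u-x_{k+1}\rangle+\mu w_k\langle x_{k+1}-y_k,u-x_{k+1}\rangle.$$
As in [16], apply the identity $2\langle x-v,u-x\rangle=\|u-v\|^2-\|u-x\|^2-\|x-v\|^2$ to each term on the right, and add Young's inequality
$$w_k\langle g_k,x_k-x_{k+1}\rangle\le\frac{\eta_kw_k^2\|g_k\|^2}2+\frac{\|x_k-x_{k+1}\|^2}{2\eta_k}.$$
Write $A_k=w_k\big[\langle g_k,x_k-u\rangle-\frac\mu2\|u-y_k\|^2\big]$. Since $1/\eta_{k+1}=1/\eta_k+\mu w_k$, we obtain
$$A_k+\beta\langle\lambda_{k+1}-\lambda_k,x_{k+1}-u\rangle\le\frac{\|u-x_k\|^2}{2\eta_k}-\frac{\|u-x_{k+1}\|^2}{2\eta_{k+1}}+\frac{\eta_kw_k^2\|g_k\|^2}2.$$
Sum this over $k<n$ and add $A_n\le\frac{\|u-x_n\|^2}{2\eta_n}+\frac{\eta_nw_n^2\|g_n\|^2}2$. By (8),
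$$\sum_{k=0}^nA_k+\frac\beta2\mathcal E_n\le\frac{\|u-y_0\|^2}{2\eta_0}+2\beta\nu(1+\log W_n)+\sum_{k=0}^n\frac{\eta_kw_k^2\|g_k\|^2}2.\tag{10}$$

**The objective.** This step is the argument of [17, 18]. For $k\ge1$ we have $W_{k-1}h_k=w_k(x_k-y_k)$, so convexity gives
$$W_{k-1}\big[\theta(y_k)-\theta(y_{k-1})\big]\le w_k\langle\theta'(y_k),x_k-y_k\rangle.$$
For $k\ge0$ we also have
$$w_k\big[\theta(y_k)-\theta(u)\big]\le w_k\langle\theta'(y_k),y_k-u\rangle-\frac{\mu w_k}2\|u-y_k\|^2.$$
Adding all these inequalities up to $n$ and using $x_0=y_0$ yields
$$W_n\big[\theta(y_n)-\theta(u)\big]\le\sum_{k=0}^n\big[A_k+w_k\langle\delta_k,u-x_k\rangle\big].$$
With (10), this proves (3). $\square$

### 5.3 Proof of Theorem 1

For $p=1$, (7) gives $w_k\le1$, with equality on full steps. Hence $\sum_{k\le n}w_k^2\le W_n<T+1$ for all $n\le N$, and there are fewer than $T$ full steps. The two counts in the theorem now follow from Lemma 1.

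*(i)* The event $\{k\le N\}$ and the variables $w_k,\eta_k,x_k,y_k$ are determined before $\xi_k$ is drawn. Define
$$\zeta_k=\mathbf 1\{k\le N\}\,w_k\langle\delta_k,y_*-x_k\rangle.$$

We first check that $\zeta_k$ is integrable. Each step at most halves the distance to the boundary, so $y_k$ lies in a deterministic compact subset of the interior, depending on $k$. By Lemma 2(c), $\|c_k\|$ is then bounded. Testing the optimality condition of Line 1 at $y_k$ gives
$$\|x_{k+1}-y_k\|\le\|x_k-y_k\|+\eta_k\|w_kg_k+\beta c_k\|.$$
By induction, $x_k$ is square integrable on $\{k\le N\}$. Thus $\zeta_k$ is integrable and has conditional mean zero.

Fix an integer $m$, and take expectations in (3) with $u=y_*$ and $n=\min\{m,N\}$. Assumption 1 gives
$$\mathbb E\Big[W_n\big(\theta(y_n)-\theta(y_*)\big)+\frac\beta2\mathcal E_n\Big]\le\frac{D^2}{2\eta_0}+2\beta\nu L_T+\frac{\eta_0M^2(T+1)}2\le2MD\sqrt T.\tag{11}$$
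Both terms on the left are nonnegative. Hence $\mathbb E\mathcal E_n\le16\nu L_T$, and (4) gives $r^2\,\mathbb EJ_n^2\le16\nu L_T^2$.

Now let $m\to\infty$. Monotone convergence and Jensen's inequality give the bound on $\mathbb EJ$. In particular, $N\le T+J$ is finite almost surely. Fatou's lemma applied to (11), together with $W_N\ge T$, gives the error bound.

*(ii)* Set $w_k=0$ for $k>N$. Since $w_k^2\le1$, Assumption 2 and Jensen's inequality show that
$$\exp\Big\{\sum_{k\le n}w_k^2\big(\|g_k\|^2/M^2-1\big)\Big\}$$
is a nonnegative supermartingale of mean at most one. By Ville's inequality, with probability at least $1-e^{-\Omega}$,
$$\frac{\eta_0}2\sum_{k\le N}w_k^2\|g_k\|^2\le\frac{\eta_0M^2}2(2T+\Omega)\le\Big(1+\frac\Omega2\Big)MD\sqrt T.\tag{12}$$

For the noise terms we use a fact from [1]: if $\mathbb E\zeta=0$ and $\mathbb E\exp\{\zeta^2/\sigma^2\}\le e$, then $\mathbb E\exp\{s\zeta\}\le\exp\{s^2\sigma^2\}$ for all $s\ge0$. Since
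$$\zeta_k^2\le w_k^2D^2\big(2\|g_k\|^2+2M^2\big),$$
this fact applies conditionally with $\sigma=2w_kMD$. So $\exp\{\sum_{k\le n}(s\zeta_k-4s^2w_k^2M^2D^2)\}$ is also a nonnegative supermartingale of mean at most one. Take $s=\sqrt{\Omega/(8T)}/(MD)$. With probability at least $1-e^{-\Omega}$,
$$\sum_{k\le N}\zeta_k\le8sM^2D^2T+\frac\Omega s\le6\sqrt\Omega\,MD\sqrt T.\tag{13}$$

When (12) and (13) both hold, the right side of (3) at $n=N$ and $u=y_*$ is at most $C_\Omega MD\sqrt T$. This gives the error bound and $\mathcal E_N\le8C_\Omega\nu L_T$. The bound on $J$ follows from (4). $\square$

### 5.4 Proof of Theorem 2

For $p=2$ and $k\ge1$, (7) gives $w_k\le\sqrt{W_{k-1}}$, with equality on full steps. Thus $W_n<(T+1)^2$ and $1+\log W_n\le2L_T$ for all $n\le N$. Since $W_k\le2W_{k-1}$,
$$\frac{w_k}{\sqrt{W_{k-1}}}\le3\big(\sqrt{W_k}-\sqrt{W_{k-1}}\big).\tag{14}$$
A full step therefore raises $\sqrt W$ by at least $1/3$, so there are at most $3T$ full steps. The two counts follow from Lemma 1.

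For $k\ge1$ we have $1/\eta_k=\mu(1+W_{k-1})$, so $\eta_kw_k^2\le w_k/(\mu\sqrt{W_{k-1}})$. By (14),
$$\sum_{k=0}^n\eta_kw_k^2\le\frac{1+3T}\mu.$$
Strong convexity, $\theta(y_*)\le\theta(y_0)$ and $\|\theta'(y_0)\|\le M$ imply $\|y_*-y_0\|\le2M/\mu$. The stopping argument of Section 5.3 applies unchanged and gives
$$\mathbb E\Big[W_N\big(\theta(y_N)-\theta(y_*)\big)+\frac\beta2\mathcal E_N\Big]\le\frac{2M^2}\mu+4\beta\nu L_T+\frac{(1+3T)M^2}{2\mu}\le\frac{4M^2T}\mu,$$
where we used $T\ge2$. The error bound follows from $W_N\ge T^2$. Moreover $\mathbb E\mathcal E_N\le32\nu L_T$, so (4) gives $r^2\,\mathbb EJ^2\le64\nu L_T^2$. $\square$

### 5.5 Proof of Theorem 3

We rely on two published results.

**(U)** For an interior point $a$, let $P_a=\{v:\langle v,u-a\rangle\le1\ \text{for all } u\in\mathcal Y\}$. The universal barrier $\Phi(a)=\log\operatorname{vol}P_a$ is a $d$-self-concordant barrier [10, 24]. If $m$ and $\Sigma$ are the mean and covariance of the uniform distribution on $P_a$, then
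$$\nabla\Phi(a)=(d+1)m,\qquad\nabla^2\Phi(a)=(d+1)(d+2)\Sigma+(d+1)mm^T.\tag{15}$$

**(S)** A convex body can be brought into nearly isotropic position in polynomial time [25]. Precisely, fix $\kappa\in(0,1)$, and let $P$ be given by a membership oracle, with $B(R_1)\subseteq P\subseteq B(R_2)$. A randomized algorithm making at most $\mathrm{poly}(d,\log(R_2/R_1),1/q)$ calls returns, with probability at least $1-q$, estimates of the mean and covariance satisfying
$$\|\hat m-m\|_{\Sigma^{-1}}\le\kappa,\qquad(1-\kappa)\Sigma\preceq\hat\Sigma\preceq(1+\kappa)\Sigma.$$

**One evaluation.** Apply (S) to $P_a$ with $\kappa=r/2$, and substitute the estimates into (15) to obtain $(b,H)$. Since $\nabla^2\Phi(a)\succeq(d+1)^2\Sigma$, we have $\|b-\nabla\Phi(a)\|_a^*\le\kappa$. For every $h$,
$$\big|\langle\hat m,h\rangle^2-\langle m,h\rangle^2\big|\le2\kappa\|h\|_\Sigma|\langle m,h\rangle|+\kappa^2\|h\|_\Sigma^2\le\kappa\langle m,h\rangle^2+2\kappa\|h\|_\Sigma^2\le\frac{\kappa\|h\|_a^2}{d+1}.$$
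The error in $\hat\Sigma$ changes $h^THh$ by at most $\kappa\|h\|_a^2$. So $H$ has relative error at most $2\kappa=r$, and (2) holds.

Membership in $P_a$ is decided by the value $G(v)=\max_{u\in\mathcal Y}\langle v,u-a\rangle$. One linear minimization computes this value exactly. One projection computes it to any prescribed accuracy $\tau>0$, as observed in [26]. Indeed, if $z$ is the projection of $sv$ with $s>0$, then for all $u\in\mathcal Y$,
$$\langle v,u-z\rangle\le\frac{\langle z,u-z\rangle}s\le\frac{R^2}{4s}.$$

To make the inaccuracy harmless, draw $t$ uniformly from $[1,2]$, run (S) on $tP_a$ with radii that are valid for every $t$, and rescale its output. Suppose that (S) makes at most $Q'$ calls. For fixed coins, the points it could query under any sequence of answers form a set of at most $2^{Q'}$ points, independent of $t$. Except with probability $2^{Q'+1}\tau$, none of them has $|G(v)-t|\le\tau$, and then every answer is exact. Choosing $\tau=q\,2^{-Q'-1}$, an evaluation fails with probability at most $2q$.

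**Initialization.** Start at $a=0$. While $\|b\|_{H^{-1}}>8r$, move by $h=-rH^{-1}b/\|b\|_{H^{-1}}$ and evaluate again. Here $s=\|h\|_a\le1.01r$, so convexity, (B1) and (2) give
$$\Phi(a+h)-\Phi(a)\le\langle\nabla\Phi(a+h),h\rangle\le\langle b,h\rangle+rs+\frac{s^2}{1-s}\le-5r^2.$$
Since $P_0\subseteq B(1/R_0)$ and $P_a\supseteq B(1/(2R))$, we have $\Phi(0)-\min\Phi\le d\log(2R/R_0)$. The loop therefore ends after $O(d\log(2R/R_0))$ evaluations. At its last point,
$$\|\nabla\Phi(a)\|_a^*\le r+8r\sqrt{1+r}\le10r,$$
so this point can serve as $y_0$.

**The whole run.** Run Algorithm 2 as in Theorem 1, with $\nu=d$, $D=2R$ and $\mathcal X=\mathbb R^d$. Consider first the idealized run in which every failed evaluation is replaced by the exact derivatives. By Theorem 1(i) and Markov's inequality, with probability at least $4/5$ its error is at most $40MR/\sqrt T$ and $J\le40\sqrt d\,L_T/r$. On this event it uses $T+O(\sqrt d\,L_T)$ subgradients and at most
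$$Q=O\big(d\log(2R/R_0)+\sqrt d\,L_T\big)$$
evaluations. Stop the actual run if it exceeds either budget, and set $q=1/(40Q)$. Within these budgets, the two runs coincide except with probability $1/20$. The success probability is thus at least $3/4$.

It remains to count oracle calls. In the idealized run, consecutive evaluation points are within local distance $3r<1/2$ of each other. The first $Q$ of them are therefore at distance at least $2^{-Q}R_0$ from the boundary, which gives
$$B\big(1/(2R)\big)\subseteq tP_a\subseteq B\big(2^{Q+1}/R_0\big).$$
With these radii, each evaluation costs $\mathrm{poly}(d,Q,\log(R/R_0))$ oracle calls. The total is $\mathrm{poly}(d,\log(TR/R_0))$. $\square$
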